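\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{exam}{Example}
\newtheorem{rema}[theo]{Remark}

\def\w{\mathbf{w}} \def\vv{\mathbf{v}} \def\s{\mathbf{s}} \def\e{\mathbf{e}}
\def\bb{\mathbf{b}} \def\cc{\mathbf{c}} \def\q{\mathbf{q}} \def\y{\mathbf{y}}
\def\z{\mathbf{z}} \def\Z{\mathbf{Z}} \def\I{\mathbf{I}} \def\M{\mathbf{M}}
\def\PP{\mathbf{P}} \def\RR{\mathbf{R}} \def\X{\mathbf{X}}
\def\f{\boldsymbol{f}} \def\h{\boldsymbol{h}} \def\xx{\boldsymbol{\xi}}
\def\el{\boldsymbol{\ell}}
\def\Sc{\mathcal{S}} \def\Jc{\mathcal{J}} \def\Uc{\mathcal{U}} \def\Cc{\mathcal{C}}
\def\Eb{\mathbb{E}} \def\Rb{\mathbb{R}} \def\Db{\mathbb{D}} \def\Lb{\mathbb{L}}
\def\Ob{\mathbb{O}} \def\Fb{\mathbb{F}} \def\Vb{\mathbb{V}}
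\def\TR{\mathsf{T}} \def\eps{\varepsilon} \def\tol{\mathrm{tol}}

\begin{document}
\begin{frontmatter}
\title{Arbitrary dynamics of the FastICA algorithm in the absence of spurious attractive fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The one-unit FastICA algorithm is usually analysed through its fixed points. Wei showed that the demixing vectors, the attractive fixed points, the local optimizers of the contrast and the fixed points form an increasing chain of sets. The first two coincide for ``kurtosis'', and he looked for other nonlinearities with this property. We show that such information cannot yield a convergence guarantee for ``tanh'', ``Gauss'' or any other even non-polynomial nonlinearity of polynomial growth. In the first part, we construct $d\ge2$ i.i.d.\ symmetric, strongly log-concave sources for which the four sets, and the Jacobian matrices at all fixed points, are exactly those of ``kurtosis''. In the second part, we show that within this class an iterate of FastICA can approximate any smooth embedding of the $(d-1)$-dimensional ball into its interior, on a region that captures a random initial iterate with probability arbitrarily close to one. In particular, the algorithm can be trapped by cycles of arbitrarily long period and, with three or more sources, by hyperbolic strange attractors. The failure to converge persists for all large sample sizes.
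\end{abstract}
\end{frontmatter}

\section{Introduction}
Independent Component Analysis (ICA) seeks to recover independent signals from linear mixtures of them. The one-unit FastICA algorithm \cite{HO97,H99} extracts one signal at a time by iterating a map $\f$ of the unit sphere. This map is built from a function $G$ chosen by the user, the nonlinearity, and is meant to locate the optimizers of an associated contrast function.

The local theory is well developed: nondegenerate true solutions, called demixing vectors, attract nearby points at least quadratically \cite{H99,SHEN}. Global results need more structure. For ``kurtosis'', the demixing vectors are the only attractive fixed points \cite{DOUG,WEI}. Belkin, Rademacher and Voss \cite{BRV} proved convergence from almost every initial point for a class of iterations that contains cumulant-based FastICA, under a convexity assumption. Regalia and Kofidis \cite{RK} obtained monotonic convergence for general contrasts under bounds on a step size, which the standard iteration need not satisfy.

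For general $G$, Wei \cite{WEI} proved that $\Db\subset\Lb\subset\Ob\subset\Fb$, where the four sets consist of the demixing vectors, the attractive fixed points, the local optimizers and all fixed points. He distinguished two kinds of failure. The first is convergence to a point of $\Lb\setminus\Db$, which he observed for ``tanh'' and ``Gauss'' with asymmetric bimodal sources. The second is premature stopping near an unattractive fixed point, which he found to be rare and easy to remedy. This led him to look for further nonlinearities with $\Db=\Lb$.

Later negative results concern contrasts that prefer a mixture to the sources \cite{MNOTV}, degenerate demixing vectors \cite{JBB}, or samples that are too small for the dimension \cite{AY,RBG}. Uncertain convergence has long been known in practice, and it motivated the damped iteration of \cite{H99}. Non-convergence has been exhibited for the power method on general symmetric tensors \cite{KR}, and chaos for ICA learning rules with a constant learning rate \cite{LV}. To our knowledge, however, it has not been shown that FastICA itself can fail to converge from a set of positive measure when the ICA model holds exactly.

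Here we ask how much the four sets can tell us about the algorithm. Fix an even non-polynomial $G$ and a dimension $d\ge2$. Our main result, Theorem \ref{main}, provides i.i.d.\ sources with three properties.
\begin{itemize}
\item[-] The four sets and the Jacobian matrices at the fixed points are exactly those of ``kurtosis''. After rescaling, the contrast is also uniformly close to the ``kurtosis'' contrast.
\item[-] On a small region of the sphere, an iterate of $\f$ approximates a prescribed embedding of the $(d-1)$-dimensional ball into its interior, with any prescribed number of derivatives.
\item[-] With probability greater than $1-\eps$, a random initial iterate enters this region, or a symmetric copy of it, after three steps. From then on the output is an almost equal mixture of all $d$ sources, and it does not converge.
\end{itemize}
So $\Db=\Lb$ does not imply any positive lower bound on the probability of success, and the dynamics that can occur have the full dimension of the sphere.

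Several ingredients come from earlier work. Small multiplicative perturbations of the Gaussian density underlie the entropy approximations of \cite{H98}. The coordinatewise maps that arise from them are the gradient iterations of \cite{BRV}, here without convexity. Realizing a composition of maps along a chain of small balls is an idea of Ruelle and Takens \cite{RT}, and we express universality through rescaled iterates as Turaev does \cite{TUR}. What has to be added is that a single function of one variable can encode the whole chain, and steer most of the sphere into it, without creating any fixed point.

Section 2 fixes the notation and recalls the four sets. Section 3 identifies maps that can be approximated by FastICA functions. Section 4 constructs the non-convergent orbits, and also treats premature stopping and finite samples. Section 5 concludes. Two approximation lemmas are proved in the appendices.

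\section{ICA model and FastICA algorithm}
We write $\Sc$ for the unit sphere of $\Rb^d$, $d\ge2$, and $\nu$ for the uniform probability measure on it. The group of signed permutation matrices is $\Gamma$. The standard normal density is $\gamma$, and $Z,Z_1,\dots,Z_d$ are independent variables with this density. An exponent on a map denotes iteration.

\subsection{Data model and algorithm}
The observed signal is $\mathbf{A}\s$, where the sources $s_1,\dots,s_d$ are independent with mean zero and variance one. After whitening, $\mathbf{A}$ is orthogonal. The algorithm commutes with orthogonal changes of coordinates, so we take $\mathbf{A}=\I$. With $g=G'$, the contrast $\Jc$ and the FastICA function $\f$ are given by
\[
\Jc(\w)=\Eb[G(\w^\TR\s)],\qquad
\h(\w)=\Eb[g'(\w^\TR\s)\w-g(\w^\TR\s)\s],\qquad
\f=\h/\|\h\|.
\]
We put $\Jc_0=\Eb[G(Z)]$, so that $|\Jc-\Jc_0|$ is the usual index of non-Gaussianity. The algorithm computes $\w^{(m)}=\f(\w^{(m-1)})$ from some $\w^{(0)}\in\Sc$. The customary stopping test at iteration $m$ is \cite{TKO}
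\begin{equation}\label{stop}
1-|\w^{(m)\TR}\w^{(m-1)}|<\tol .
\end{equation}

\subsection{The four sets}
Following \cite{WEI}, let $\Db=\{\pm\e_1,\dots,\pm\e_d\}$, let $\Ob$ be the set of local optimizers of $\Jc$ on $\Sc$, and let
\[
\Fb=\{\vv\in\Sc:\f(\vv)=\pm\vv\},\qquad \Lb=\{\vv\in\Fb:\|\f'(\vv)\|<1\}.
\]
The gradient of $\Jc$ on $\Sc$ is $-(\I-\w\w^\TR)\h(\w)$. Hence, if $\h$ has no zero on $\Sc$, then $\Fb$ is the set of critical points of $\Jc$. Differentiation gives, as in \cite{WEI},
\begin{equation}\label{jac}
\f'(\vv)=\frac{(\I-\vv\vv^\TR)\,\Eb[g'(\vv^\TR\s)(\I-\s\s^\TR)]}{\|\h(\vv)\|},\qquad \vv\in\Fb .
\end{equation}

\subsection{The ``kurtosis'' benchmark}
For $1\le k\le d$, put $t_k=k^{-1/2}$. Let $\Vb_k$ be the set of vectors with $k$ coordinates equal to $\pm t_k$ and the others zero. Then $\Vb_1=\Db$, and $\Vb=\bigcup_k\Vb_k$ has $3^d-1$ elements. For $\vv\in\Vb$, let $\Pi_\vv$ be the orthogonal projection onto the space of vectors that are orthogonal to $\vv$ and vanish outside the support of $\vv$.

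If $G(x)=x^4/4$ and the sources are i.i.d.\ with fourth cumulant $\kappa<0$, then on $\Sc$
\[
\h(\w)=|\kappa|\,(w_1^3,\dots,w_d^3)^\TR,\qquad \Jc_0-\Jc(\w)=\frac{|\kappa|}{4}\sum_i w_i^4 .
\]
In this case $\Fb=\Vb$, $\f'(\vv)=3\Pi_\vv$, and almost every orbit converges to a demixing vector. The next definition asks a general $G$ to reproduce this picture, apart from the last statement.

\begin{defi}\label{benign}
Let $0<\eps<1/(4d)$. A symmetric density $p$ of variance one is \emph{$\eps$-benign} for $G$ if the following hold for i.i.d.\ sources with density $p$.
\begin{itemize}
\item[(B1)] The density $p$ is positive and analytic, $(-\log p)''\ge1/2$, and its fourth cumulant is negative.
\item[(B2)] The map $\h$ is analytic and has no zero on $\Sc$. Moreover $\Fb=\Vb$, and $\f(\vv)=\vv$, $\f'(\vv)=3\Pi_\vv$ for all $\vv\in\Vb$.
\item[(B3)] For some $\tau>0$ we have $\big|\tau^{-1}(\Jc_0-\Jc(\w))-\frac14\sum_iw_i^4\big|<\eps$ on $\Sc$.
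\end{itemize}
\end{defi}

\begin{lemm}\label{four}
For an $\eps$-benign density,
\[
\Db=\Lb,\qquad \Ob=\Db\cup\Vb_d,\qquad \|\f'(\vv)\|=3\quad\text{for }\vv\in\Fb\setminus\Db .
\]
All critical points of $\Jc$ are nondegenerate, and the local maximizers of $|\Jc-\Jc_0|$ are exactly the demixing vectors.
\end{lemm}
\begin{proof}
For $\vv\in\Vb_k$ the projection $\Pi_\vv$ has rank $k-1$, which gives the claims on $\Lb$ and $\|\f'\|$. The Hessian of $\Jc$ at $\vv$ is $\|\h(\vv)\|(\I-3\Pi_\vv)$ restricted to $\vv^\perp$. It is invertible, positive definite for $k=1$, negative definite for $k=d$, and indefinite otherwise. Finally $\sum_iw_i^4\ge1/d$, so (B3) gives $\Jc<\Jc_0$ on $\Sc$.
\end{proof}

For such sources the gradient flow of $-\Jc$ finds a demixing vector from almost every point, and so does FastICA with ``kurtosis''.

\section{FastICA functions of nearly Gaussian sources}
\subsection{Assumptions}
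From now on, unless stated otherwise, we assume:
\begin{itemize}
\item[$\mathcal{A}_1$:] $G$ is even and of class $C^2$, and $G''$ has at most polynomial growth;
\item[$\mathcal{A}_2$:] $G$ is not a polynomial.
\end{itemize}
Both hold for ``tanh'', $G(x)=\log\cosh x$, and for ``Gauss'', $G(x)=-e^{-x^2/2}$. The non-vanishing of $\h$, which is a hypothesis in \cite{WEI}, will be proved for our sources.

\subsection{Expansion around the Gaussian law}
Let $\Uc$ be the space of finite linear combinations $u$ of the functions $x^{2j}e^{-ax^2}$ ($j\ge0$, $a>0$) that satisfy $\Eb[u(Z)]=\Eb[Z^2u(Z)]=0$. Let $\Uc_0$ be the subspace on which also $\Eb[Z^4u(Z)]=0$. These three moments can be given arbitrary values by a combination of $e^{-x^2}$, $x^2e^{-x^2}$ and $x^4e^{-x^2}$, because the corresponding Gram matrix is invertible.

For $u\in\Uc$, the functions $u,u',u''$ are bounded. So for small $\tau>0$, $p=\gamma(1+\tau u)$ is a positive, analytic, symmetric density of variance one with $(-\log p)''\ge1/2$. Its fourth cumulant is $\tau\Eb[Z^4u(Z)]$.

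Let $H_k$ be the orthonormal Hermite polynomials and write $[\phi]_k=\Eb[\phi(Z)H_k(Z)]$. Recall that $[\phi']_{k-1}=\sqrt{k}\,[\phi]_k$. Define
\[
\psi_u(t)=-\sum_{k\ge0}[g]_k\,[u']_k\,t^k,\qquad |t|\le1 .
\]
By the Cauchy--Schwarz inequality, for every $r$,
\begin{equation}\label{sob}
\|\psi_u\|_{C^r[-1,1]}\le C_r\|g\|_{L^2(\gamma)}\sum_{j=1}^{2r+1}\|u^{(j)}\|_{L^2(\gamma)} .
\end{equation}

\begin{lemm}\label{expand}
Let $s_i$ have density $\gamma(1+\tau u_i)$ with $u_i\in\Uc$. Then $\h$ is analytic on $\Rb^d\setminus\{0\}$. As $\tau\to0$ we have, in $C^r(\Sc)$ for every $r$,
\begin{align}
\tau^{-1}\h(\w)&=(\psi_{u_1}(w_1),\dots,\psi_{u_d}(w_d))^\TR+O(\tau),\label{hexp}\\
\tau^{-1}(\Jc_0-\Jc(\w))&=\sum_i\int_0^{w_i}\psi_{u_i}(t)\,dt+O(\tau).\label{Jexp}
\end{align}
The errors are uniform for $u_i$ in bounded subsets of a finite-dimensional subspace of $\Uc$.
\end{lemm}
\begin{proof}
The functions $\Jc$ and $h_i$ are polynomials in $\tau$, with coefficients that are multilinear in the $u_j$. Up to factors $w_i$, these coefficients are finite sums of integrals
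\[
\int\phi(\w^\TR\z)\,P(\z)\,e^{-Q(\z)}\,d\z,
\]
where $\phi\in\{G,g,g'\}$, $P$ is a polynomial and $Q$ is a positive definite quadratic form. Near a point with, say, $w_1\ne0$, replace the variable $z_1$ by $\w^\TR\z$. Then $\w$ disappears from the argument of $\phi$ and enters the rest of the integrand holomorphically. The real part of the new quadratic form stays positive definite for nearby complex $\w$. So these integrals are analytic, and it only remains to identify the terms of lowest order in $\tau$.

With $\Z=(Z_1,\dots,Z_d)^\TR$, Gaussian integration by parts gives
\[
h_i(\w)=-\tau\,\Eb\Big[g(\w^\TR\Z)\,u_i'(Z_i)\prod_{j\ne i}(1+\tau u_j(Z_j))\Big].
\]
For $\w\in\Sc$, the variables $\w^\TR\Z$ and $Z_i$ are standard normal with correlation $w_i$. Hence $\Eb[H_k(\w^\TR\Z)H_l(Z_i)]=\delta_{kl}w_i^k$, and (\ref{hexp}) follows. In the same way, the coefficient of $\tau$ in $\Jc$ is $\sum_i\sum_{k\ge1}[G]_k[u_i]_kw_i^k$. Since $k[G]_k[u_i]_k=[g]_{k-1}[u_i']_{k-1}$, we obtain (\ref{Jexp}).
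\end{proof}

We call \emph{profile} an odd $C^\infty$ function on $[-1,1]$ that vanishes near $0$. Assumption $\mathcal{A}_2$ is used only through the following lemma.

\begin{lemm}\label{dense}
For every $r$, every profile is a limit in $C^r[-1,1]$ of functions $\psi_u$ with $u\in\Uc_0$.
\end{lemm}
\begin{proof}
See \ref{appA}.
\end{proof}

\subsection{Characterization for two symmetric sources}
Let $d=2$. Denote by $\mathcal{M}$ the set of $C^1$ maps of the circle $\Sc$ that commute with sign changes of the coordinates and have zero derivative at $\pm\e_1,\pm\e_2$. The FastICA function of two symmetric sources belongs to $\mathcal{M}$ whenever it is defined and $C^1$: the symmetry is clear, and the derivative vanishes by (\ref{jac}), as noted in \cite{WEI}. Up to approximation, there is no other constraint.

\begin{prop}\label{two}
The FastICA functions of pairs of symmetric, strongly log-concave, non-Gaussian sources are $C^1$-dense in $\mathcal{M}$.
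\end{prop}
\begin{proof}
Let $F=(F_1,F_2)\in\mathcal{M}$. By symmetry $F(\e_i)=\pm\e_i$. In the angle variable, the derivative of $F$ on $[0,\pi/2]$ is continuous and vanishes at both ends. Approximate it uniformly by a smooth function that has the same integral and vanishes near both ends, and extend by symmetry. We may thus assume that $F$ is smooth and is constant near each $\pm\e_i$. Then
\[
\psi_1(t)=F_1\big(t,\sqrt{1-t^2}\big),\qquad \psi_2(t)=F_2\big(\sqrt{1-t^2},t\big)
\]
are nonzero profiles, and $F(\w)=(\psi_1(w_1),\psi_2(w_2))^\TR$. Now apply Lemmas \ref{dense} and \ref{expand}.
\end{proof}

\begin{rema}
Proposition \ref{two} fails for every polynomial $G$. In that case $\Fb$ is the zero set of a trigonometric polynomial of degree at most $\deg G$. A map in $\mathcal{M}$ with more than $2\deg G$ nondegenerate fixed points therefore cannot be approximated.
\end{rema}

\begin{exam}
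Let $a:[0,\pi/2]\to[0,\pi/2]$ be smooth, equal to $0$ near $0$, to $\pi/2$ near $\pi/2$, and to $\pi/4$ on $[\eps,\pi/2-\eps]$. Define $F\in\mathcal{M}$ on the first quadrant by $F(\cos\theta,\sin\theta)=(\cos a(\theta),-\sin a(\theta))$. Then $F(\w)=\pm\w$ only on $\Db$. A FastICA function sufficiently close to $F$ therefore has $\Db=\Lb=\Ob=\Fb$. Yet, outside four arcs of length $2\eps$, each orbit tends to a cycle of two almost orthogonal vectors of the approximate form $(\pm1,\pm1)/\sqrt2$.
\end{exam}

\subsection{Profiles with the fixed points of ``kurtosis''}
We return to general $d$ and use one profile $\psi$ for all coordinates. Put
\[
\Psi(\w)=(\psi(w_1),\dots,\psi(w_d))^\TR,\qquad \f_\psi=\Psi/\|\Psi\| .
\]
For $t$ in $W=(0,1)\setminus\{t_2,\dots,t_d\}$, define the open interval
\[
I(t)=\begin{cases}\big(t/(k+1),\,t/k\big)&\text{if } t_{k+1}<t<t_k,\ 1\le k<d,\\
(-\infty,\,t/d)&\text{if } 0<t<t_d .\end{cases}
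\]
It always contains $t^3$. For $t<t_d$ it contains all negative numbers, and this is the freedom used in Section 4.

\begin{defi}
A profile $\psi$ is \emph{admissible} if $\psi(t)\in I(t)$ for all $t\in W$ and $\psi(t)=t^3$ near each of $t_1,\dots,t_d$. A \emph{prescription} $(K,\psi_0)$ consists of a finite union $K\subset W$ of disjoint compact intervals, possibly single points, and a smooth function $\psi_0$ on $K$ with $\psi_0(t)\in I(t)$.
\end{defi}

\begin{lemm}\label{fixed}
If $\psi$ is admissible, then $\Psi$ has no zero on $\Sc$. The zeros of the tangent field $(\I-\w\w^\TR)\Psi(\w)$ are exactly the points of $\Vb$. They are nondegenerate, and $\f_\psi(\vv)=\vv$ at each of them.
\end{lemm}
\begin{proof}
Put $\rho(t)=\psi(t)/t$. Admissibility implies that, for each $k$ and each $t\in(0,1]$, the numbers $\rho(t)-1/k$ and $t-t_k$ have the same sign. A unit vector has a coordinate of modulus at least $t_d$, where $\rho\ge1/d$. So $\Psi\neq0$.

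Suppose that $\Psi(\w)=\lambda\w$ and that $\w$ has $k$ nonzero coordinates. Then $\rho(|w_i|)=\lambda$ for each of them. If their moduli are not all $t_k$, then one is larger than $t_k$ and another is smaller, so $\lambda>1/k$ and $\lambda<1/k$. Hence $\w\in\Vb_k$.

Conversely, at $\vv\in\Vb_k$ we have $\Psi(\vv)=\vv/k$. The derivative of the tangent field there is $(3\Pi_\vv-\I)/k$ on $\vv^\perp$, which is invertible.
\end{proof}

\begin{lemm}\label{extend}
For every $\eta>0$, a prescription $(K,\psi_0)$ extends to an admissible profile $\psi$ with $\int_0^1|\psi-t^3|\,dt<\int_K|\psi_0-t^3|\,dt+\eta$.
\end{lemm}
\begin{proof}
Extend $\psi_0$ smoothly to a neighbourhood of $K$ in $W$ on which still $\psi_0(t)\in I(t)$, and set $\psi_0=0$ near $0$. On $[0,1]$ put $\psi=\zeta\psi_0+(1-\zeta)t^3$, where $\zeta$ is a smooth cut-off with values in $[0,1]$ that equals $1$ near $K\cup\{0\}$. Each $I(t)$ is convex, so the odd extension of $\psi$ has the required properties once the support of $\zeta$ is close enough to $K\cup\{0\}$.
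\end{proof}

We can now state the main result of this section.

\begin{theo}\label{transfer}
Let $0<\eps<1/(4d)$ and $r\ge1$. Let $\psi$ be admissible with $\int_0^1|\psi-t^3|\,dt<\eps/d$. Then every $C^r$-neighbourhood of $\f_\psi$ contains the FastICA function of i.i.d.\ sources with an $\eps$-benign density.
\end{theo}
\begin{proof}
By Lemma \ref{fixed} and the implicit function theorem, $\Psi$ has an open neighbourhood $\mathcal{N}$ in $C^r(\Sc,\Rb^d)$ such that every $F\in\mathcal{N}$ has the following properties. It has no zero, $F/\|F\|$ lies in the given neighbourhood of $\f_\psi$, the tangent part of $F$ has exactly $3^d-1$ zeros, and $\vv^\TR F(\vv)>0$ on $\Vb$.

For $2\le k\le d$ put $\vv_k=t_k(\e_1+\dots+\e_k)$, and let $\xx_0=(\e_1-\e_2)/\sqrt2$. The functionals
\[
\mu_k(F)=\xx_0^\TR\,(F/\|F\|)'(\vv_k)\,\xx_0
\]
are continuous on $\mathcal{N}$. We introduce $d-1$ parameters in order to make them exactly equal to $3$.

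Choose profiles $\chi_2,\dots,\chi_d$ with $\chi_k(t_j)=0$ and $\chi_k'(t_j)=\delta_{jk}/k$ for $2\le j\le d$. For $\beta=(\beta_2,\dots,\beta_d)$ let $\psi^\beta=\psi+\sum_k\beta_k\chi_k$, with associated map $\Psi^\beta$. Fix $b>0$ such that $\Psi^\beta\in\mathcal{N}$ and $\int_0^1|\psi^\beta-t^3|\,dt<\eps/d$ whenever $\|\beta\|\le b$. Then
\[
\mu_k(\Psi^\beta)=t_k(\psi^\beta)'(t_k)/\psi^\beta(t_k)=3+\beta_k .
\]

By Lemma \ref{dense}, choose $u_1,\dots,u_d\in\Uc_0$ with $\psi_{u_1}$ close to $\psi$ and $\psi_{u_k}$ close to $\chi_k$ for $k\ge2$. Choose $u_*\in\Uc$ with $\Eb[Z^4u_*(Z)]<0$, scaled so that $\psi_{u_*}$ is small. Let $\h_\beta$ be the map $\h$ for i.i.d.\ sources with density
\[
p_\beta=\gamma\Big(1+\tau\Big(u_*+u_1+\sum_{k\ge2}\beta_ku_k\Big)\Big).
\]
By Lemma \ref{expand}, making these choices first and then taking $\tau$ small brings $\h_\beta/\tau$ as close to $\Psi^\beta$ as we wish, uniformly for $\|\beta\|\le b$. We may therefore assume, for all such $\beta$, that $\h_\beta/\tau\in\mathcal{N}$, that (B1) holds, that (B3) holds by (\ref{Jexp}), and that the vector
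\[
\big(\beta_k+3-\mu_k(\h_\beta/\tau)\big)_{2\le k\le d}
\]
has norm at most $b$. This vector depends continuously on $\beta$. By Brouwer's theorem it equals $\beta$ for some $\beta$, and then $\mu_k(\h_\beta/\tau)=3$ for all $k$. We fix this $\beta$ and check (B2).

The law of $\s$ is invariant under $\Gamma$, so $\h_\beta$ commutes with $\Gamma$. The stabilizer of $\vv\in\Vb$ in $\Gamma$ fixes only the multiples of $\vv$. Thus $\h_\beta(\vv)$ is a multiple of $\vv$, and a positive one. These points account for all $3^d-1$ zeros of the tangent part, so $\Fb=\Vb$.

Finally, consider the matrix $\Eb[g'(\vv_k^\TR\s)(\I-\s\s^\TR)]$, now also for $\vv_1=\e_1$. Its rows and columns of index greater than $k$ vanish by independence. The remaining block is invariant under permutations, so it is a combination of the identity and $\vv_k\vv_k^\TR$. By (\ref{jac}), $\f'(\vv_k)$ is a multiple of $\Pi_{\vv_k}$. For $k\ge2$ the factor is $\mu_k=3$, and for $k=1$ the projection is zero. Symmetry extends this to all of $\Vb$.
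\end{proof}

\section{Investigation of non-convergent orbits of FastICA}
\subsection{General remark}
By Theorem \ref{transfer}, it suffices to build the desired behaviour into an admissible profile, provided that the behaviour survives small perturbations. We use two prescriptions with disjoint domains. The first creates the dynamics near the fully mixed vector $\cc=t_d(1,\dots,1)^\TR$. The second sends most initial iterates there.

Let $E=\cc^\perp$, let $\PP$ be the orthogonal projection onto $E$, and let $B$ be the closed unit ball of $E$, with interior $B^\circ$. To first order near $\cc$, normalizing a vector amounts to applying $\PP$. This suggests calling \emph{layer} any map of $E$ of the form
\[
\xx\mapsto\PP\,(\phi_1(\xi_1),\dots,\phi_d(\xi_d))^\TR,\qquad \phi_i\in C^\infty(\Rb).
\]
The coordinates interact only through the subtraction of their mean, but this is enough.

\begin{lemm}\label{layers}
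For every $r$, every smooth embedding $T:B\to E$ is a limit in $C^r(B)$ of finite compositions of layers.
\end{lemm}
\begin{proof}
See \ref{appB}.
\end{proof}

\subsection{Prescribed dynamics near a fully mixed vector}
\begin{lemm}\label{chain}
Let $T:B\to B^\circ$ be a smooth embedding, $r\ge1$ and $\eps>0$. For every sufficiently large even $n$ and every $\eta>0$, there are a smooth embedding $\Theta:B\to\Sc$, such that $\Theta(0)$ has positive coordinates, and a prescription $(K_1,\psi_1)$, with $K_1\subset(t_d-\eta,t_d+\eta)$ and $|\psi_1|\le1$, that have the following property. For every admissible extension $\psi$ of $\psi_1$, the map $F=\f_\psi$ satisfies:
\begin{itemize}
\item[(a)] $F^n(\Theta(B))\subset\Theta(B^\circ)$ and $\|\Theta^{-1}\circ F^n\circ\Theta-T\|_{C^r(B)}<\eps$;
\item[(b)] the sets $\Gamma F^j(\Theta(B))$, $0\le j<n$, are pairwise disjoint;
\item[(c)] on these sets, $\max_i|w_i|<t_d+\eps$ and $1-|\w^\TR F(\w)|>1/d$.
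\end{itemize}
\end{lemm}
\begin{proof}
By Lemma \ref{layers} there are layers $L_j=\PP\Phi_j$, where $\Phi_j(\y)=(\phi_{j,i}(y_i))_i$, such that $L_{n-1}\circ\dots\circ L_0$ maps $B$ into $B^\circ$ and is at $C^r$-distance less than $\eps$ from $T$. The identity is a layer, so $n$ can be any large even number. Fix $A$ such that $B$ and its images under all partial compositions lie in the ball of radius $A-2$.

Choose unit vectors $\bb_0,\dots,\bb_{n-1}$ close to $\cc$ whose $nd$ coordinates $b_{j,i}$ are all distinct and satisfy
\[
0<b_{j,i}<t_d\quad(i<d),\qquad t_d<b_{j,d}<t_{d-1}.
\]
Put $\bb_n=\bb_0$. Fix $\lambda\in(1/d,1/(d-1))$, and let $\RR$ be the diagonal matrix with entries $\sigma_1=\dots=\sigma_{d-1}=-1$, $\sigma_d=1$. For small $\delta>0$ define
\begin{equation}\label{patch}
\psi_1(b_{j,i}+\delta y)=\sigma_i\lambda\,\big(b_{j+1,i}+\delta\phi_{j,i}(y)\big),\qquad |y|\le A,\quad 0\le j<n .
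\end{equation}
Take the $\bb_j$ close enough to $\cc$, and then $\delta$ small enough. The $nd$ intervals in (\ref{patch}) are then disjoint and lie in $W\cap(t_d-\eta,t_d+\eta)$, and $|\psi_1|\le1$. For $i<d$ the interval lies below $t_d$ and $\psi_1$ is negative. For $i=d$ it lies in $(t_d,t_{d-1})$ and $\psi_1(t)/t$ is close to $\lambda$. So (\ref{patch}) is a prescription.

The map $\Theta_j(\xx)=(\bb_j+\delta\xx)/\|\bb_j+\delta\xx\|$ is a diffeomorphism from $E$ onto the hemisphere $\cc^\TR\w>0$. Write $\Theta_j(\xx)=\bb_j+\delta\y$. Then $\y$ is a smooth function of $(\xx,\bb_j,\delta)$ up to $\delta=0$, where it equals $(\I-\bb_j\bb_j^\TR)\xx$. In particular $\|\y\|\le A$ when $\|\xx\|\le A-1$ and $\delta$ is small. For such $\xx$, (\ref{patch}) gives
\[
\RR\Psi(\Theta_j(\xx))=\lambda(\bb_{j+1}+\delta\z),\qquad \z=\Phi_j(\y),
\]
and therefore
\[
\Theta_{j+1}^{-1}\big(\RR\f_\psi(\Theta_j(\xx))\big)
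=\frac{(\cc^\TR\bb_{j+1})\,\z-(\cc^\TR\z)\,\bb_{j+1}}{\cc^\TR\bb_{j+1}+\delta\,\cc^\TR\z}.
\]
The right side does not depend on the extension $\psi$. It is smooth in $(\xx,\bb_j,\bb_{j+1},\delta)$, and it equals $L_j(\xx)$ when $\bb_j=\bb_{j+1}=\cc$ and $\delta=0$. Hence it can be made arbitrarily $C^r$-close to $L_j$ on the ball of radius $A-1$.

Since $\f_\psi$ commutes with $\RR$ and $n$ is even, $(\RR\f_\psi)^n=\f_\psi^n$. This gives (a) with $\Theta=\Theta_0$. On $\Gamma\f_\psi^j(\Theta(B))$ the largest modulus of a coordinate lies within $A\delta$ of $b_{j,d}$, which gives (b). Finally, $\f_\psi^j(\Theta(B))$ is as close as we wish to $\RR^j\cc$ for $0\le j\le n$, and $1-|\cc^\TR\RR\cc|=2/d$. This gives (c).
\end{proof}

\subsection{Capture of most initial iterates}
\begin{lemm}\label{funnel}
For every $\eta>0$ there are compact sets $\Omega\subset\Sc$ and $K_2\subset W$, with $\nu(\Omega)>1-\eta$, that have the following property. For each $\bb\in\Sc$ with positive coordinates there is a prescription $(K_2,\psi_2)$, with $\int_{K_2}|\psi_2-t^3|\,dt<\eta$, such that $\f_\psi^3(\Omega)\subset\Gamma\bb$ for every admissible extension $\psi$.
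\end{lemm}
\begin{proof}
We first record a fact about finitely many positive numbers $a_m$ that are algebraically independent over $\mathbb{Q}$. The numbers
\begin{equation}\label{ratios}
y_{S,m}=a_m\Big/\Big(\sum_{l\in S}a_l^2\Big)^{1/2},\qquad |S|=d,\quad m\in S,
\end{equation}
are pairwise distinct and lie in $W$. Indeed, $y_{S,m}=y_{S',m'}$ would give the polynomial identity $X_m\sum_{S'}X_l=X_{m'}\sum_SX_l$. Since $d\ge2$, unique factorization then forces $m=m'$ and $S=S'$. Likewise, $y_{S,m}=t_k$ would give the false identity $kX_m=\sum_SX_l$. Recall also that algebraically independent tuples are dense.

As $\f_\psi$ commutes with $\Gamma$, we only need to follow the unordered moduli of the coordinates.

\emph{First iteration: collapse to a finite set.} Discard small neighbourhoods of $0,t_1,\dots,t_d$ from $[0,1]$, and cut the rest into short compact intervals $C_m$ separated by thin gaps. Under $\nu$ the $|w_i|$ have no atoms and are almost surely distinct. So we can arrange that, with probability greater than $1-\eta$, they lie in $d$ different intervals $C_m$.

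By uniform continuity, if the $C_m$ are short enough, then for each $m$ there is a nonempty open set of $a>0$ such that $a\in I(t)$ and $|a-t^3|<\eta$ for all $t\in C_m$. Choose algebraically independent $a_m$ from these sets, and put $\psi_2=a_m$ on $C_m$. Then delete from the $C_m$ small open intervals around the points (\ref{ratios}). Let $\Omega$ be the set of $\w$ whose moduli lie in $d$ different trimmed sets $C_m$. If the deleted intervals are small enough, then $\nu(\Omega)>1-\eta$. For $\w\in\Omega$, the moduli of $\f_\psi(\w)$ are $(y_{S,m})_{m\in S}$ for some $S$.

\emph{Second iteration: make $d-1$ coordinates small.} For each $S$, the numbers $y_{S,m}^2$ are distinct and sum to $1$. Hence $y_{S,m(S)}<t_d$ for some $m(S)\in S$. Put
\[
\psi_2(y_{S,m(S)})=-a'_{S,m(S)},\qquad \psi_2(y_{S,m})=a'_{S,m}\in I(y_{S,m})\quad(m\ne m(S)),
\]
where all the $a'_{S,m}$ are positive and algebraically independent, and the $a'_{S,m(S)}$ are very large. The moduli of $\f_\psi^2(\w)$ are the numbers $y'_{S,m}=a'_{S,m}/(\sum_{l\in S}(a'_{S,l})^2)^{1/2}$. By the fact above, they are pairwise distinct as $(S,m)$ varies, and they lie in $W$. Moreover $y'_{S,m(S)}$ is close to $1$ and the others are close to $0$. We may thus assume that they all avoid the $C_m$ and the points (\ref{ratios}), and that $y'_{S,m}<t_d$ for $m\ne m(S)$.

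\emph{Third iteration: reach the target.} Enumerate $S$ as $m_1,\dots,m_d$ with $m_d=m(S)$, and write $y_*=y'_{S,m_d}$. Put
\[
\psi_2(y_*)=y_*^3,\qquad \psi_2(y'_{S,m_i})=-y_*^3\,b_i/b_d\quad(i<d).
\]
These values lie in the required intervals, and the moduli of $\f_\psi^3(\w)$ are $b_1,\dots,b_d$.

The set $K_2$ consists of the trimmed $C_m$ and the points $y_{S,m}$, $y'_{S,m}$. It does not depend on $\bb$, and only the $C_m$ contribute to the integral.
\end{proof}

Together with Theorem \ref{transfer}, the last two lemmas give our main result.

\begin{theo}\label{main}
Let $G$ satisfy $\mathcal{A}_1$ and $\mathcal{A}_2$. Let $d\ge2$, $r\ge1$ and $0<\eps<1/(4d)$, and let $T$ be a smooth embedding of the closed $(d-1)$-dimensional ball $B$ into its interior. For every sufficiently large even $n$ there are an $\eps$-benign density $p$, a smooth embedding $\Theta:B\to\Sc$ and a compact set $\Omega\subset\Sc$ with $\nu(\Omega)>1-\eps$, such that FastICA with i.i.d.\ sources of density $p$ has the following properties.
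\begin{itemize}
\item[(i)] The sets $\Gamma\f^j(\Theta(B))$, $0\le j<n$, are pairwise disjoint, $\f^n$ maps $\Theta(B)$ into $\Theta(B^\circ)$, and
\[
\|\Theta^{-1}\circ\f^n\circ\Theta-T\|_{C^r(B)}<\eps .
\]
\item[(ii)] $\f^3(\Omega)\subset\Gamma\,\Theta(\eps B^\circ)$.
\item[(iii)] For all $\w^{(0)}\in\Omega$ and all $m\ge4$,
\[
\max_i|w^{(m)}_i|<d^{-1/2}+\eps,\qquad 1-|\w^{(m)\TR}\w^{(m-1)}|>1/d .
\]
\end{itemize}
In particular $\Db=\Lb$, but no orbit starting in $\Omega$ converges, even up to sign.
\end{theo}
\begin{proof}
Take $\Omega$ and $K_2$ from Lemma \ref{funnel}, applied with $\eps/(3d)$ in place of $\eta$. Then apply Lemma \ref{chain} with $\eta$ smaller than both $\eps/(12d)$ and the distance from $t_d$ to $K_2$. This ensures that $K_1\cap K_2=\emptyset$ and $\int_{K_1}|\psi_1-t^3|\,dt<\eps/(3d)$. Take $\psi_2$ for the target $\bb=\Theta(0)$. By Lemma \ref{extend}, the two prescriptions have a common admissible extension $\psi$ with $\int_0^1|\psi-t^3|\,dt<\eps/d$.

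The map $F=\f_\psi$ satisfies (a)--(c) and $F^3(\Omega)\subset\Gamma\Theta(\eps B^\circ)$. These conditions involve finitely many iterates on compact sets, and they are open in the $C^r$ topology. By Theorem \ref{transfer} they hold for the FastICA function $\f$ of some $\eps$-benign density. This proves (i) and (ii).

Since $\f$ commutes with $\Gamma$, the union of the sets in (b) is forward invariant. It contains $\w^{(3)}$, so (c) gives (iii).
\end{proof}

The first bound in (iii) is essentially the worst possible, since every unit vector has $\max_i|w_i|\ge d^{-1/2}$. The second shows that, for $\tol\le1/d$, the test (\ref{stop}) is never met after the third iteration.

\subsection{Attracting cycles and strange attractors}
We use three classical facts. First, some smooth embedding of the closed disc into its interior has a transitive uniformly hyperbolic attractor that is not a periodic orbit \cite{PLY}; we call such an attractor \emph{strange}. Second, every sufficiently $C^1$-close map has a topologically conjugate hyperbolic attractor, whose basin contains any given compact subset of the original basin \cite{KH}. Third, for a $C^2$ map, the orbit of Lebesgue almost every point in the basin of a strange attractor is equidistributed with respect to one ergodic measure of positive entropy, the SRB measure \cite{BOW,RUE}.

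\begin{prop}\label{chaos}
Let $0<\eps<1/(4d)$, and let $\w^{(0)}$ have law $\nu$.
\begin{itemize}
\item[1.] For $d\ge2$ and every sufficiently large even $n$, there is an $\eps$-benign density for which, with probability greater than $1-\eps$, FastICA tends to an attracting cycle of minimal period $n$.
\item[2.] For $d\ge3$, there is an $\eps$-benign density for which, with probability greater than $1-\eps$, FastICA tends to one of finitely many strange attractors and is equidistributed with respect to its SRB measure.
\end{itemize}
\end{prop}
\begin{proof}
For the first claim take $T(\xx)=\xx/2$ and $r=1$. The return map $\Theta^{-1}\circ\f^n\circ\Theta$ is then a contraction of $B$, and the period is minimal by (i).

For the second, let $T_0$ be Plykin's map of the disc, conjugated so that $0$ lies in the basin of the attractor. Identify $E$ with $\Rb^2\times\Rb^{d-3}$ and put $T(\xx',\xx'')=(T_0(\xx'),a\xx'')$, where $a\in(0,1)$ is so small that $T(B)\subset B^\circ$. Then $T$ has a strange attractor whose basin contains $0$. Apply Theorem \ref{main} with $r=2$, after decreasing $\eps$ so that the return map has a strange attractor whose basin contains $\eps B$. The images of this attractor under $\f^j\circ\Theta$, $0\le j<n$, form a strange attractor of $\f$. By (ii), every orbit starting in $\Omega$ tends to one of its copies under $\Gamma$.

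It remains to see that the preimage under $\f^3$ of the exceptional null set is null. By (B2), the map $\f$ of $\Sc$ is analytic and its Jacobian determinant at $\cc$ is $3^{d-1}$. So $\f$ is a local diffeomorphism outside a null set, and preimages of null sets are null.
\end{proof}

\subsection{Premature stopping at unattractive fixed points}
In \cite{WEI} the risk of stopping near an unattractive fixed point $\vv$ is estimated from $\tol$ and $\|\f'(\vv)\|$. The proposed remedies include taking $\tol=10^{-8}$ and imposing at least ten iterations. No such choice works uniformly, even among models with $\Db=\Lb$ and $\|\f'\|=3$ on $\Fb\setminus\Db$.

\begin{prop}\label{false}
Let $0<\eps<1/(4d)$, $\tol>0$ and $n_0\ge4$. There is an $\eps$-benign density for which the following holds with probability greater than $1-\eps$. At each iteration $m=4,\dots,n_0$, the test (\ref{stop}) is met and $\w^{(m)}$ is within $\eps$ of $\Vb_d$.
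\end{prop}
\begin{proof}
Lemma \ref{funnel} with $\bb=\cc$ and Lemma \ref{extend} give an admissible $\psi$ with $\int_0^1|\psi-t^3|\,dt<\eps/d$ and $\f_\psi^3(\Omega)\subset\Vb_d$, where $\nu(\Omega)>1-\eps$. The points of $\Vb_d$ are fixed by $\f_\psi$. So the assertion holds on $\Omega$ for $\f_\psi$ and for every sufficiently close map. Now apply Theorem \ref{transfer}.
\end{proof}

The density depends on $\tol$, so this does not contradict a rate in $\tol$ for fixed sources.

\subsection{Effect of sampling}
Given $N$ independent observations, let $\widehat{\h}$ and $\widehat{\f}$ be computed from sample averages of the empirically centred and whitened data.

\begin{prop}
Suppose in addition that $G$ is $C^3$ and that $G'''$ has at most polynomial growth, as for ``tanh'' and ``Gauss''. Let $p$ and $\Omega$ be as in Theorem \ref{main}. Almost surely, for all large $N$, the map $\widehat{\f}$ has exactly $3^d-1$ fixed points. Exactly $2d$ of them are attractive, and these tend to the demixing vectors as $N\to\infty$. Nevertheless, all orbits of $\widehat{\f}$ starting in $\Omega$ satisfy (iii).
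\end{prop}
\begin{proof}
Consider $g'(\w^\TR\z)\w-g(\w^\TR\z)\z$ with $\z=\M(\s-\mathbf{m})$. This function and its derivative in $\w$ are continuous in $(\w,\M,\mathbf{m})$. On compact parameter sets they are bounded by a polynomial in $\|\s\|$, so the uniform strong law of large numbers applies. The whitening matrix tends to $\I$ and the sample mean tends to $0$. Hence $\widehat{\h}\to\h$ in $C^1$ on a neighbourhood of $\Sc$, almost surely.

The zeros of the tangent part of $\h$ are nondegenerate, so their number is eventually preserved. The norms of $\widehat{\f}'$ at the perturbed zeros tend to $0$ near $\Db$ and to $3$ elsewhere. Finally, (iii) was deduced from (ii), from (c) and from the inclusion in (a), on each of the finitely many copies of $\Theta(B)$ under $\Gamma$. These conditions are open.
\end{proof}

\section{Conclusion}
For ``kurtosis'', the equality $\Db=\Lb$ comes with convergence from almost every initial iterate. We have shown that this link fails for every even non-polynomial nonlinearity of polynomial growth. The four sets and all Jacobian matrices at fixed points can be those of ``kurtosis'', and the non-Gaussianity index can be free of spurious local maxima, while most orbits follow an approximation of any prescribed invertible dynamics of full dimension. A global convergence theorem for ``tanh'' or ``Gauss'' must therefore use more than the fixed points, even for i.i.d.\ symmetric log-concave sources.

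These are worst-case results. The densities are close to the Gaussian one, they depend on $G$, $d$ and $\eps$, and we give no bound on the sample size from which the behaviour appears. We have not treated the damped or the symmetric algorithm. We also leave open whether Theorem \ref{main} holds for polynomial nonlinearities of degree six or more.

\appendix
\section{Proof of Lemma \ref{dense}}\label{appA}
We use two forms of M\"untz's theorem for a set $\Lambda$ of positive integers \cite[Section 4.2]{BE}. If $\sum_{k\in\Lambda}1/k=\infty$, then the monomials $t^k$, $k\in\Lambda$, span a uniformly dense subspace of the continuous functions on $[0,1]$ that vanish at $0$. If the sum is finite, then for $k\in\Lambda$ the distance in $L^2[0,1]$ from $t^k$ to the span of the other monomials is
\[
\delta_k=\frac1{\sqrt{2k+1}}\prod_{j\in\Lambda\setminus\{k\}}\frac{|j-k|}{j+k+1}>0 .
\]
Let $\Lambda=\{k:[g]_k\ne0\}$. It consists of odd integers, because $g$ is odd.

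\emph{Step 1: the sum $\sum_{k\in\Lambda}1/k$ diverges.} This is an instance of a classical phenomenon for gap series; compare \cite{MAC}. The generating function of the Hermite polynomials gives, for real $x$,
\[
\Eb[g(x+Z)]=\Eb\big[g(Z)e^{xZ-x^2/2}\big]=\sum_{k\in\Lambda}\frac{[g]_k}{\sqrt{k!}}\,x^k ,
\]
with locally uniform convergence. By $\mathcal{A}_1$, the left side is bounded in modulus by $C(1+|x|)^q$ for some $C$ and $q$. Suppose that the sum of reciprocals is finite. Put $x=Rt$ with $R>0$ and take the norm in $L^2[0,1]$. For each $k\in\Lambda$ we get
\[
\delta_k\,|[g]_k|\,R^k/\sqrt{k!}\le C(1+R)^q .
\]
Letting $R\to\infty$ shows that $k\le q$. So $g$ is a polynomial, contrary to $\mathcal{A}_2$.

\emph{Step 2: monomials.} Let $k\in\Lambda$ with $k\ge5$. As $a\downarrow0$, the function $H_{k+1}(x)e^{-ax^2}$ and each of its derivatives converge in $L^2(\gamma)$ to $H_{k+1}$ and its corresponding derivative. Its Gaussian moments of orders $0,2,4$ tend to zero, since $k+1\ge6$. We cancel them by subtracting a combination of $e^{-x^2}$, $x^2e^{-x^2}$, $x^4e^{-x^2}$ whose coefficients tend to zero. This gives $u_a\in\Uc_0$, and by (\ref{sob})
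\[
\psi_{u_a}\to-\sqrt{k+1}\,[g]_k\,t^k\qquad\text{in }C^r[-1,1].
\]
So the closure of the linear space $\{\psi_u:u\in\Uc_0\}$ contains $t^k$.

\emph{Step 3: profiles.} Let $\psi$ be a profile. By Step 1, $\psi^{(r)}$ is a uniform limit on $[0,1]$ of combinations of $t^{k-r}$ with $k\in\Lambda$ and $k>r+4$. All derivatives of $\psi$ vanish at $0$. Integrating $r$ times from $0$ therefore gives combinations of the corresponding $t^k$ that converge to $\psi$ in $C^r[0,1]$. By oddness they converge in $C^r[-1,1]$. \qed

\section{Proof of Lemma \ref{layers}}\label{appB}
Let $\Cc$ be the closure of the set of finite compositions of layers, for the topology of locally uniform convergence of all derivatives on $E$. Composition is continuous in this topology, so $\Cc$ is closed under composition. Steps 1 and 2 show that $\Cc$ contains enough elementary maps. Step 3 is a standard splitting argument; versions of it appear in \cite{TUR,DC}.

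\emph{Step 1: linear maps.} Put $\q_i=\PP\e_i$ and $\X_i=\q_i\q_i^\TR$. On $E$ we have $\q_i^\TR\xx=\xi_i$, so $\I+a\X_i$ is a layer for every real $a$. These layers include a reflection and the one-parameter groups $\exp(a\X_i)$. The closure in $GL(E)$ of the group generated by the latter is a Lie subgroup contained in $\Cc$, and its Lie algebra contains every $\X_i$.

For $i\ne j$ we have $\q_i^\TR\q_j=-1/d$, while $\|\q_i\|^2=1-1/d$. Hence
\begin{align*}
[\X_i,\X_j]&=-\tfrac1d\,(\q_i\q_j^\TR-\q_j\q_i^\TR),\\
[\X_i,\ \q_i\q_j^\TR-\q_j\q_i^\TR]&=(1-\tfrac1d)(\q_i\q_j^\TR+\q_j\q_i^\TR)+\tfrac2d\,\X_i .
\end{align*}
The Lie algebra therefore contains all $\q_i\q_j^\TR$, and these span the endomorphisms of $E$. So $\Cc$ contains the identity component of $GL(E)$. With the reflection, it contains all of $GL(E)$.

\emph{Step 2: ridge maps.} Let $U(\xx)=\xx+\phi(\el^\TR\xx)\q$, where $\el,\q\in E$ and $\phi\in C^\infty(\Rb)$. If $\el^\TR\q\ne0$, choose $\M\in GL(E)$ that sends $\q$ to $\q_1$ and $E\cap\el^\perp$ onto $E\cap\q_1^\perp$. Then, for some constant $a$,
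\[
\M U(\M^{-1}\xx)=\xx+\phi(a\xi_1)\q_1=\PP\big(\xx+\phi(a\xi_1)\e_1\big).
\]
This is a layer, so $U\in\Cc$. The case $\el^\TR\q=0$ follows by passing to the limit. In particular, $\Cc$ contains the translations.

\emph{Step 3: embeddings.} As $\Cc$ contains all invertible affine maps, we may assume that $T(0)=0$ and $T'(0)=\I$. The maps $T_\theta(\xx)=T(\theta\xx)/\theta$, with $T_0(\xx)=\xx$, form a smooth family of embeddings of $B$ for $0\le\theta\le1$. Their velocity extends to a smooth time-dependent vector field $V_\theta$ on $E$, whose time-one map equals $T$ on $B$.

Approximate $V$ by a polynomial in $(\theta,\xx)$, in the $C^{r+1}$ norm on the product of $[0,1]$ and a large ball. This changes the time-one map arbitrarily little in $C^r(B)$. Powers of linear forms span all polynomials, so we may assume that $V$ is a finite sum
\[
V_\theta(\xx)=\sum_l a_l(\theta)\,(\el_l^\TR\xx)^{k_l}\,\z_l,\qquad \el_l,\z_l\in E,
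\]
with polynomial coefficients $a_l$, and that its flow exists on $B$ up to time one.

Let $U_{\theta,\Delta}$ be the composition over $l$ of the ridge maps $\xx\mapsto\xx+\Delta\,a_l(\theta)(\el_l^\TR\xx)^{k_l}\z_l$. It belongs to $\Cc$, it is polynomial in $(\theta,\Delta,\xx)$, and
\[
U_{\theta,\Delta}(\xx)=\xx+\Delta V_\theta(\xx)+O(\Delta^2).
\]
This expansion may be differentiated in $\xx$. Thus $U_{\theta,\Delta}$ induces a consistent one-step scheme for the system formed by the flow of $V$ and its variational equations up to order $r$. The solutions issued from $B$ stay in a compact set, so the scheme converges uniformly. That is, with $\Delta=1/m$,
\[
U_{1-\Delta,\Delta}\circ\dots\circ U_{\Delta,\Delta}\circ U_{0,\Delta}
\]
tends to the time-one map in $C^r(B)$ as $m\to\infty$. \qed

\end{document}
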